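# Saddle Points of Composite Problems with a Random Linear Operator: A Sharp Condition on the Sampling Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ISAD method of Greenstein and Hallak minimizes $h(x)+P(\mathbb E[M]x)$ by Augmented Lagrangian steps, using at iteration $t$ the average of the first $\theta_t$ samples of $M$. This paper asks whether the error of that average keeps the method away from saddle points. We answer the question for Gaussian samples, piecewise linear-quadratic $P$, and regimes of uniformly subexponential growth. In dimension $n$, ISAD almost surely avoids every nondegenerate strict saddle that the noise excites if and only if
$$\sum_t\Big(1-\frac{\theta_t}{\theta_{t+1}}\Big)^{n/2}=\infty .$$
No convexity, continuity, or active manifold is required of $P$. Polynomial regimes pass this test exactly when $n\le2$, as in Pólya's recurrence theorem. Rounding $\theta_t$ down to a power of two, which needs no additional samples, passes it in every dimension.

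## 1 Introduction

### 1.1 Problem Formulation

This paper concerns the model
$$\min_{x\in\mathbb R^n}\ h(x)+P(\mathbb E[M]x),\tag{P}$$
where $h$ is smooth, $P$ is proper and lower semicontinuous, and the random matrix $M$ can only be sampled. Greenstein and Hallak [1] introduced (P) together with the *Iterative Sampling Alternating Directions* (ISAD) method. Each iteration is an Augmented Lagrangian (AL) step in which $\mathbb E[M]$ is replaced by the average $\bar M^t$ of the first $\theta_t$ samples. They prove that the accumulation points of a bounded run are almost surely critical when $\theta_t=t^{2+\epsilon}$, or when $\theta_t=t^{1+\epsilon}$ and the samples are sub-Gaussian.

A critical point may be a saddle. In [1] the regime serves only to make the estimation error small. Yet noise is also what drives stochastic gradient methods away from saddles. This suggests the following question.

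*For which sampling regimes does the estimation error keep ISAD away from saddle points?*

The error of a running average is not renewed at each step. It drifts, and the iterates can follow it. The answer therefore depends on how abruptly the error changes.

> **Outline of the answer.** Let $s_t=1-\theta_t/\theta_{t+1}$ be the share of new samples in $\bar M^{t+1}$.
> 1. **Sampling (Section 4):** The series $\sum_t s_t^{n/2}$ decides whether the relevant part of the error is infinitely often as small as its next increment.
> 2. **Divergent series (Section 5):** At such times a single increment can push the iterates onto an unstable ray.
> 3. **Convergent series (Section 6):** The error eventually varies slowly, and the iterates can follow it into a strict saddle.

### 1.2 Literature Review

Three lines of work are relevant.

**Augmented Lagrangian literature.** The analysis in [1] builds on the deterministic theory of [2, 3]. Its guarantee is of first order, as are the later guarantees for sampled linear constraints [4] and for growing sample averages [5]. Saddle avoidance by deterministic primal-dual and splitting methods is proved in [6, 7], using random initialization and smoothness near the saddle. Our Lyapunov function is the Douglas–Rachford envelope of [8, 9], applied to a local model of (P). The interpretation of the splitting step as a scaled gradient step on this envelope is due to [8].

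**Saddle avoidance literature.** Stochastic approximation avoids smooth strict saddles under an excitation condition [10, 11, 12]. For nonsmooth functions, Davis and Drusvyatskiy [13] proved that randomly initialized proximal methods avoid strict saddles that lie on an *active manifold*. They also showed that such a restriction is needed. Stochastic versions appear in [14, 15, 16], and [17] treats sparse problems without strict complementarity. In the other direction, [18, 19] give examples in which a subgradient method with bounded noise converges to a nonminimizing Clarke critical point.

These results do not concern the error of a running average. We are not aware of an earlier saddle avoidance result for (P), or of a criterion that links avoidance to the sampling regime and the dimension. Our argument for the active manifold case (Section 5.1) follows the idea of [11].

**Random walk literature.** The role of dimension two goes back to Pólya [20]. Dvoretzky and Erdős [21] and Spitzer [22] gave integral tests for how closely Brownian motion approaches the origin. Section 4 proves a test of this kind along irregular times, using the second moment method [23].

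### 1.3 Contribution

- **An exact criterion.** Theorem 1 gives a necessary and sufficient condition on the regime for saddle avoidance.
- **Avoidance without an active manifold.** Theorem 2 allows nonconvex, discontinuous $P$ and the failure of strict complementarity. It needs neither injected noise nor random initialization.
- **An attracting strict saddle, and a remedy.** For every $n\ge3$, both regimes of [1] can converge to a nondegenerate strict saddle despite full-rank Gaussian noise (Theorem 3). Refreshing the average only when the sample size has doubled removes this failure (Corollary 1).

### 1.4 Notation and Basic Definitions

We use Euclidean and operator norms, and $\partial$ denotes the limiting subdifferential [24]. The indicator function of a set $D$ is $\iota_D$, and
$$\operatorname{prox}_{\gamma f}(u)=\operatorname*{argmin}_y\Big\{f(y)+\tfrac1{2\gamma}\|y-u\|^2\Big\}.$$
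The letters $c,C$ denote positive deterministic constants that do not depend on $t$ and may change from line to line.

## 2 Mathematical Ingredients

The main notation is collected below.

| Symbol | Description |
|---|---|
| $A=\mathbb E[M]$ | Unknown operator |
| $\delta_t=\bar M^t-A$ | Estimation error |
| $s_t=1-\theta_t/\theta_{t+1}$ | Share of new samples |
| $\sigma_t=(s_t/\theta_t)^{1/2}$ | Scale of the increment $\delta_{t+1}-\delta_t$ |
| $\mathcal F_t$ | $\sigma$-field of the first $\theta_t$ samples |
| $\beta$, $\gamma=1/\beta$ | Penalty parameter and its inverse |

### 2.1 The model and the sampling regime

**Assumption 1 (blanket assumption).**
1. $h$ is three times continuously differentiable.
2. $P=\min_i(f_i+\iota_{D_i})$ for finitely many polynomials $f_i$ of degree at most two and nonempty closed convex polyhedra $D_i$.
3. The samples are i.i.d. Gaussian elements of $\mathbb R^{n\times n}$ with positive definite covariance and invertible mean $A$.

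Item 2 covers sparsity, polyhedral, and complementarity constraints, as well as the $\ell_0$, $\ell_1$, SCAD, and MCP penalties.

**Definition 1 (Tempered regime).** A *regime* is an unbounded nondecreasing sequence of positive integers $\{\theta_t\}_{t\ge1}$. It is *tempered* if for every $\Lambda>1$ there is $C_\Lambda$ such that $\theta_{t+j}\le C_\Lambda\Lambda^j\theta_t$ for all $t\ge1$ and $j\ge0$.

Every regime with $s_t\to0$ is tempered, and so is every regime within a constant factor of a tempered one. Since $\prod_t(1-s_t)=0$, we always have $\sum_ts_t=\infty$. In a tempered regime $\theta_{t+1}/\theta_t$ is bounded, so
$$s_t>0\quad\Longrightarrow\quad s_t\ge1/\theta_{t+1}\ \text{ and }\ \sigma_t\ge c/\theta_t.\tag{1}$$

### 2.2 Saddle points

Fix $x^*$ with $y^*=Ax^*\in\operatorname{dom}P$, and set
$$z^*=A^{-T}\nabla h(x^*),\qquad H=A^{-T}\nabla^2h(x^*)A^{-1},\qquad \mathcal L\Delta=A^{-T}\Delta^Tz^*+H\Delta x^*.$$
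Thus $z^*$ and $H$ are the gradient and Hessian of $y\mapsto h(A^{-1}y)$ at $y^*$. Replacing $A$ by $A+\Delta$ changes this gradient by $-\mathcal L\Delta$, to first order.

Call $i$ *active* if $y^*\in D_i$ and $f_i(y^*)=P(y^*)$. For active $i$, let $T_i$ be the tangent cone of $D_i$ at $y^*$, and put
$$\nu_i=\nabla f_i(y^*)+z^*,\qquad \Gamma_i=\{d\in T_i:\langle\nu_i,d\rangle=0\}.$$
The point $x^*$ is *stationary* if $\langle\nu_i,\cdot\rangle\ge0$ on $T_i$ for every active $i$. The second-order model of (P) at a stationary point is
$$\psi(d)=\tfrac12\langle d,Hd\rangle+q(d),\qquad q(d)=\min_{i\text{ active}}\Big\{\tfrac12\langle d,\nabla^2f_i\,d\rangle+\iota_{\Gamma_i}(d)\Big\}.$$
Let $U=\operatorname{span}(\operatorname{dom}q)$. We write $\Pi$ and $\Pi^\perp$ for the orthogonal projections onto $U$ and $U^\perp$.

**Definition 2 (Regular saddle).** A stationary point $x^*$ is a *regular saddle* if the following hold.
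1. **Strictness:** $\psi$ takes a negative value.
2. **Nondegeneracy:** $0\in\partial\psi(d)$ only for $d=0$.
3. **Excitation:** $\mathcal L$ maps $\{\Delta:\Delta x^*\in U^\perp\}$ onto $\mathbb R^n$.

By item 1, the objective decreases quadratically along a ray from $x^*$. For smooth $P$, items 1 and 2 say that the Hessian is nonsingular and has a negative eigenvalue.

**Remark 1 (On excitation).** Item 3 holds if $z^*\ne0$ and either $x^*=0$ or $z^*+Hy^*\notin U$. The first case is immediate. In the second, $(\Delta x^*,\Delta^Tz^*)$ ranges over all pairs $(a,b)$ with $\langle a,z^*\rangle=\langle b,x^*\rangle$. Solving $\mathcal L\Delta=v$ then amounts to finding $a\in U^\perp$ with $\langle a,z^*+Hy^*\rangle=\langle v,y^*\rangle$.

## 3 The Method and the Main Result

We study ISAD with Bregman function $\phi=0$ and a fixed penalty $\beta$. Adaptive penalties are discussed in Remark 2.

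> **Algorithm 1 (ISAD [1]).** Given $x_0,z_0$, repeat for $t=0,1,\dots$
> 1. Let $\bar M^{t+1}$ be the average of the first $\theta_{t+1}$ samples.
> 2. Choose $y_{t+1}\in\operatorname{argmin}_y\{P(y)+\langle z_t,y\rangle+\frac\beta2\|\bar M^{t+1}x_t-y\|^2\}$.
> 3. Choose a critical point $x_{t+1}$ of $h(x)-\langle z_t,\bar M^{t+1}x\rangle+\frac\beta2\|\bar M^{t+1}x-y_{t+1}\|^2$.
> 4. Set $z_{t+1}=z_t-\beta(\bar M^{t+1}x_{t+1}-y_{t+1})$.

As in [1], the steps are assumed to be well defined. The choices may follow any rule that makes $(x_t,y_t,z_t)$ measurable with respect to $\mathcal F_t$. The matrices $\bar M^t$ are almost surely invertible, and for $t\ge1$ the updates give
$$z_t=(\bar M^t)^{-T}\nabla h(x_t),\qquad \bar M^tx_t=y_t+\gamma(z_{t-1}-z_t),\qquad y_{t+1}\in\operatorname{prox}_{\gamma P}(\bar M^{t+1}x_t-\gamma z_t).\tag{2}$$
For a regular saddle, put $\beta^*=\max\{2\|H\|,\max_i\|\nabla^2f_i\|\}$.

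**Theorem 1.** *For $n\ge1$ and a tempered regime, the following are equivalent.*

*(a) $\sum_ts_t^{n/2}=\infty$.*

*(b) $\mathbb P(x_t\to x^*)=0$ for every problem in $\mathbb R^n$ satisfying Assumption 1, every regular saddle $x^*$, every $\beta>\beta^*$, and every starting point.*

Theorem 2 below shows that (a) implies (b), because $\dim U\le n$ and $s_t\le1$. If (a) fails then $n\ge3$, and Theorem 3 shows that (b) fails.

**Corollary 1.**
1. *For $\theta_t=\lceil t^a\rceil$ with $a\ge1$, property (b) holds if and only if $n\le2$.*
2. *For $\theta_t=\lceil\exp(t^a)\rceil$ with $0<a<1$, it holds if and only if $a\ge1-2/n$.*
3. *If $\{\theta_t\}$ is tempered, then the regime $2^{\lfloor\log_2\theta_t\rfloor}$ has property (b) for every $n$.*

*Proof.* All three regimes are tempered. In the first two, $s_t\sim a/t$ and $s_t\sim at^{a-1}$, respectively. In the third, $s_t\ge1/2$ infinitely often. ∎

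## 4 The Sampling Mechanism

A comparison of covariances shows that $\{\delta_t\}$ has the law of $\{W(1/\theta_t)\}$, where $W$ is a Brownian motion with the covariance of $M$. In particular, $\delta_t$ is independent of the *earlier* increments $\delta_{j+1}-\delta_j$, $j<t$. These increments are independent, and the $j$th is distributed as $\sigma_j(M-A)$.

The next two lemmas describe the two sides of the criterion. They are proved in Appendix A.

**Lemma 1.** *Let $b\ne0$ and $m_t=\delta_t^Tb$. If $\sum_ts_t^{n/2}<\infty$, then $\|m_{t+1}-m_t\|/\|m_t\|\to0$ almost surely.*

For the other side we select times whose increments are not dominated by their neighbors. Given $\Lambda>1$, call $t$ a *peak* if $s_t>0$ and $s_j\le\Lambda^{|j-t|}s_t$ for all $j$. At a peak of a tempered regime,
$$\sigma_j\le C\Lambda^{|j-t|}\sigma_t\qquad\text{for all }j.\tag{3}$$

**Lemma 2.** *Let the regime be tempered, let $\Lambda>1$, and let $\mathcal P$ be a linear map of rank $k$ on $\mathbb R^{n\times n}$. Suppose that $k\le2$ or $\sum_ts_t^{k/2}=\infty$. Then almost surely the event*
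$$\mathcal C_t=\Big\{\|\delta_t\|\le\theta_t^{-1/2},\quad \|\mathcal P\delta_t\|\le\sigma_t,\quad \|\delta_{j+1}-\delta_j\|\le(t-j)\sigma_j\ \text{ for }t/2\le j<t\Big\}$$
*occurs for infinitely many peaks $t$.*

## 5 Saddle Avoidance Analysis

**Theorem 2.** *Suppose that Assumption 1 holds and that the regime is tempered. Let $x^*$ be a regular saddle, let $\beta>\beta^*$, and put $k=\dim U$. If $\sum_ts_t^{k/2}=\infty$, then $\mathbb P(x_t\to x^*)=0$.*

Throughout this section,
$$Q=I-\gamma H,\qquad R=I+\gamma H,\qquad L=\gamma\mathcal L,\qquad S=\operatorname{prox}_{\gamma q}.$$
Since $\beta>\beta^*$, the commuting matrices $Q$, $R$, and $I+2\gamma H$ are positive definite, and $\|d\|^2+2\gamma q(d)\ge c\|d\|^2$. Hence $S$ has nonempty values and a closed graph, and $\|d\|\le C\|u\|$ for $d\in S(u)$. Moreover, $S$ is positively homogeneous, and $S(u+u')=S(u)$ for $u'\in U^\perp$.

The proof uses two auxiliary lemmas. The first, proved in Appendix B, describes ISAD near the saddle in terms of
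$$u_t=\bar M^tx_t-y^*-\gamma(z_t-z^*),\qquad \zeta_t=u_t-\Pi^\perp L\delta_t,\qquad a_t=(\delta_{t+1}-\delta_t)x_t.$$

**Lemma 3 (auxiliary 1).** *Almost surely on $\{x_t\to x^*\}$, we have $\zeta_t\to0$, and for all large $t$,*
$$R(u_{t+1}-u_t)=Qd_{t+1}-u_t+2v_{t+1}-v_t,\qquad d_{t+1}\in S(u_t+a_t),\tag{4}$$
*where*
$$\|v_t-L\delta_t\|\le C(\|\zeta_t\|^2+\|\delta_t\|^2),\qquad\|x_t-x^*\|\le C(\|\zeta_t\|+\|\delta_t\|).\tag{5}$$

The second lemma concerns (4) without noise. Define
$$\Phi(u)=\min_d\big\{\langle u,Q^{-1}u\rangle-2\langle u,d\rangle+\|d\|^2+2\gamma q(d)\big\}.\tag{6}$$
The set of minimizers in (6) is $S(u)$.

**Lemma 4 (auxiliary 2).**
1. *$\Phi(0)=0$ and $|\Phi(u)-\Phi(u')|\le C(\|u\|+\|u'\|)\|u-u'\|$.*
2. *If $d\in S(u)$ and $u^+=u+R^{-1}(Qd-u)$, then $\Phi(u^+)\le\Phi(u)-c\|u\|^2$.*
3. *There are $\bar u\ne0$ and $\kappa>0$ such that $S(\bar u)$ is a singleton $\{\bar d\}$ and $Q\bar d-\bar u=\kappa R\bar u$.*

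*Proof.* Item 1 follows from the bound $\|d\|\le C\|u\|$ on the minimizers.

For item 2, put $g=Q^{-1}u-d$, so that $u^+-u=-R^{-1}Qg$. Using the same $d$ in (6) at $u^+$ gives
$$\Phi(u^+)-\Phi(u)\le2\langle g,u^+-u\rangle+\langle u^+-u,Q^{-1}(u^+-u)\rangle=-\langle g,QR^{-2}(I+2\gamma H)g\rangle.$$
If $g=0$, then $d\in S(Qd)$, so $0\in Hd+\partial q(d)$. Nondegeneracy gives $d=0$ and hence $u=0$. By homogeneity and compactness, $\|g\|\ge c\|u\|$, which proves item 2.

For item 3, note that $\Phi(Qd)\le2\gamma\psi(d)$. By strictness, the scale-invariant quotient $\Phi(u)/\langle u,Q^{-1}Ru\rangle$ attains a negative minimum $-\kappa$ at some $\bar u\ne0$. For any $\bar d\in S(\bar u)$, the function
$$u\mapsto\langle u,Q^{-1}u\rangle-2\langle u,\bar d\rangle+\|\bar d\|^2+2\gamma q(\bar d)+\kappa\langle u,Q^{-1}Ru\rangle$$
is nonnegative and vanishes at $\bar u$. Its gradient therefore vanishes there. This gives $Q\bar d=\bar u+\kappa R\bar u$, which also determines $\bar d$. ∎

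*Proof of Theorem 2.* Fix a small constant $r_0>0$ and an integer $t_0$. Let $E$ be the event that $x_t\to x^*$ and that, for all $t\ge t_0$, relations (4) and (5) hold and $\|\zeta_t\|+\|\delta_t\|\le r_0$. By Lemma 3, it suffices to prove that $\mathbb P(E)=0$.

The proof has four milestones. We bound the iterates by the noise, specialize the bound to the times of Lemma 2, construct two continuations of the noise, and show that one of them is incompatible with $E$.

**Milestone 1.** Put $e_t=\|\Pi L\delta_t\|+\|\delta_{t+1}-\delta_t\|+\|\delta_t\|^2$, and work on $E$ with $t\ge t_0$. Let $p=\zeta_t+a_t$, so that $d_{t+1}\in S(p)$, and let $p^+=p+R^{-1}(Qd_{t+1}-p)$. Since $L\delta_t-u_t=\Pi L\delta_t-\zeta_t$, relations (4) and (5) give
$$\|p-\zeta_t\|\le Ce_t,\qquad\|\zeta_{t+1}-p^+\|\le C(e_t+\|\zeta_t\|^2+\|\zeta_{t+1}\|^2).$$
For small $r_0$, this yields first $\|\zeta_{t+1}\|\le C(\|\zeta_t\|+e_t)$ and then $\|\zeta_{t+1}-p^+\|\le C(e_t+r_0\|\zeta_t\|)$. Lemma 4 and Young's inequality now give
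$$c\|\zeta_t\|^2\le\Phi(\zeta_t)-\Phi(\zeta_{t+1})+Ce_t^2.$$

For $t\ge2t_0$ and $\rho\in(0,1)$, multiply this inequality at index $j$ by $\rho^{|j-t|}$ and sum by parts over $j\ge t/2$. The boundary term is at most $C\rho^{t/2}$. Consecutive weights differ by at most $(\rho^{-1}-1)\rho^{|j-t|}$, and $|\Phi(\zeta_j)|\le C\|\zeta_j\|^2$. If $\rho$ is close enough to $1$, the remaining terms in $\Phi$ are therefore absorbed by the left side, and
$$\sum_{j\ge t/2}\rho^{|j-t|}\|\zeta_j\|^2\le C\rho^{t/2}+C\sum_{j\ge t/2}\rho^{|j-t|}e_j^2.\tag{7}$$

**Milestone 2.** Fix such a $\rho$, fix $\Lambda>1$ with $\Lambda^2\rho<1$, and apply Lemma 2 to $\mathcal P=\Pi L$. This map has rank $k$ by excitation. Let $t\ge2t_0$ be a peak, and put
$$Y_j=(\delta_{t+j}-\delta_t)/\sigma_t\qquad(j\ge0).$$
On $E\cap\mathcal C_t$, relation (1) gives $\|\delta_t\|^2\le C\sigma_t$. Hence, for $j\ge t/2$,
$$e_j\le C\big(\sigma_t+\|\delta_j-\delta_t\|+\|\delta_{j+1}-\delta_t\|\big).$$
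For $t/2\le j<t$, relation (3) gives $\|\delta_j-\delta_t\|\le C(t-j)\Lambda^{t-j}\sigma_t$. Also $\rho^{t/2}\le C\sigma_t^2$, by (1) and temperedness. Applying (7) at time $t+i$, we obtain
$$\|\zeta_{t+i}\|^2\le C\sigma_t^2\Big(1+\sum_{j\ge1}\rho^{|j-i|}\|Y_j\|^2\Big)\qquad\text{on }E\cap\mathcal C_t,\text{ for all }i\ge0.\tag{8}$$

**Milestone 3.** Given $\mathcal F_t$, the matrix $\delta_{t+j}-\delta_t$ has mean $-(1-\theta_t/\theta_{t+j})\delta_t$. Its covariance is at most $\theta_t^{-1}-\theta_{t+j}^{-1}$ times that of $M$. On $\mathcal C_t$ it follows that
$$\mathbb E[\|Y_j\|^2\mid\mathcal F_t]\le C(\theta_t^{-1}-\theta_{t+j}^{-1})/\sigma_t^2\le C\Lambda^{2j}.$$
By Markov's inequality there is a constant $K_0$ such that the event
$$G=\Big\{\sum_{j\ge1}\rho^j\|Y_j\|^2\le K_0\Big\}$$
has conditional probability at least $1/2$ on $\mathcal C_t$.

By excitation, choose $\Delta$ with $\Delta x^*\in U^\perp$ and $L\Delta=R\bar u$. For an integer $J\ge1$ and a number $K\ge1$, put
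$$\chi_j=\min\{1,\theta_{t+J}/\theta_{t+j}\},\qquad G'=\Big\{\sum_{j\ge1}\rho^j\|Y_j-K\chi_j\Delta\|^2\le K_0\Big\}.$$
Below, $C_J$ denotes constants that may depend on $J$ but not on $K$ or $t$.

Add $K\sigma_t\Delta/s_t$ to each sample with index in $(\theta_t,\theta_{t+1}]$, and add $K\sigma_t\Delta$ to each sample with index in $(\theta_{t+1},\theta_{t+J}]$. This translation adds $K\chi_j\Delta$ to $Y_j$, so it maps $G$ onto $G'$. The squared norms of the added matrices sum to at most
$$K^2\|\Delta\|^2(\theta_{t+1}+\theta_{t+J})/\theta_t\le C_JK^2.$$
The likelihood ratio of the translated Gaussian law thus has second moment at most $e^{C_JK^2}$. By the Cauchy–Schwarz inequality,
$$\mathbb P(G'\mid\mathcal F_t)\ge\tfrac14e^{-C_JK^2}\qquad\text{on }\mathcal C_t.\tag{9}$$

By (8), there are constants $K_1$ and $C_1$, independent of $J$ and $K$, such that on $E\cap\mathcal C_t$,
$$G\ \Rightarrow\ \|\zeta_t\|\le K_1\sigma_t,\qquad\quad G'\ \Rightarrow\ \max_{0\le i\le J}\|\zeta_{t+i}\|\le(C_1K+C_J)\sigma_t.\tag{10}$$

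**Milestone 4.** Fix $J$ with $J\|\bar u\|>C_1+\|L\Delta\|+2$. We claim that, for a large enough $K$ and all large peaks $t$,
$$E\cap\mathcal C_t\cap G'\cap\{\|\zeta_t\|\le K_1\sigma_t\}=\emptyset.\tag{11}$$
On this event, define
$$\hat u_j=\frac{u_{t+j}-\Pi^\perp L\delta_t}{K\sigma_t},\qquad\hat v_j=\frac{v_{t+j}-\Pi^\perp L\delta_t}{K\sigma_t},\qquad\hat a_j=\frac{a_{t+j}}{K\sigma_t}.$$
These vectors satisfy (4), because $S$ is homogeneous and invariant under translations in $U^\perp$. By (1), (5), (10), and the definitions of $\mathcal C_t$ and $G'$, the following identities hold up to errors of norm at most $C_J(K^{-1}+K\theta_t^{-1/2})$:
$$\hat u_0=\hat v_0=0,\qquad\hat a_0=\Delta x^*,\qquad\hat v_j=R\bar u\ \ (1\le j\le J),\qquad\hat a_j=0\ \ (1\le j<J).$$

Without the errors, (4) has exactly one solution. Indeed, $S(\Delta x^*)=\{0\}$ gives $\hat u_1=2\bar u$, and Lemma 4 then gives $\hat u_{j+1}=(1+\kappa)\hat u_j+\bar u$. This solution satisfies $\|\hat u_J\|\ge J\|\bar u\|$.

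Since $S$ is locally bounded with a closed graph, all solutions over these $J$ steps approach this one as the errors tend to zero. Taking $K$ large and then $t$ large, we get
$$\frac{\|\zeta_{t+J}\|}{K\sigma_t}\ge\|\hat u_J\|-\frac{\|LY_J\|}K\ge J\|\bar u\|-\|L\Delta\|-1>C_1+1.$$
For $K\ge C_J$ this contradicts (10), which proves (11).

**Main proof using the four milestones.** On $\mathcal C_t$, the event $E$ excludes $G$ if $\|\zeta_t\|>K_1\sigma_t$, and it excludes $G'$ otherwise. This alternative is $\mathcal F_t$-measurable. By Milestone 3, $\mathbb P(E\mid\mathcal F_t)\le1-c$ on $\mathcal C_t$ for all large peaks $t$. By Lemma 2, this inequality almost surely holds infinitely often. Lévy's zero–one law gives $\mathbb P(E\mid\mathcal F_t)\to\mathbf 1_E$ almost surely, so $\mathbb P(E)=0$. ∎

### 5.1 ISAD at Saddles with an Active Manifold

The series condition can be dropped when the second-order model has a single quadratic piece on a subspace. An example is a constraint $\|y\|_0\le r$ at a point with exactly $r$ nonzero entries.

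**Proposition 1.** *If $\operatorname{dom}q=U$ and $q$ is a quadratic form on $U$, then Theorem 2 holds for every tempered regime.*

*Proof.* Here $S$ is linear and symmetric. Put $\mu=1+\kappa$, $\bar w=Q^{-1}\bar u$, and $\ell(u)=\langle\bar w,Ru\rangle$. Pairing (4) with $\bar w$ gives
$$\ell(u_{t+1})=\mu\,\ell(u_t)+\langle\bar d,a_t\rangle+\langle\bar w,2v_{t+1}-v_t\rangle.$$
Take $\rho\ge1/\mu$ in (7), take $\mathcal P=0$ in Lemma 2, and take $J=1$. The probability bounds for $G$ and $G'$ remain valid, since they do not involve $\mathcal P$.

Work on $E\cap\mathcal C_t\cap(G\cup G')$. Since $e_j\le C(\|\delta_j\|+\|\delta_{j+1}\|)$, relations (7) and (1) give, for large $t$,
$$\sum_{j\ge0}\rho^j\big(\|\zeta_{t+j}\|^2+\|\delta_{t+j}\|^2\big)\le C(\theta_t^{-1}+K^2\sigma_t^2)\le C\sigma_t,$$
with $C$ independent of $K$. As $\ell(u_t)$ is bounded on $E$, we can solve its recursion backward from infinity. By (5), the $\mathcal F_t$-measurable variable $N_t=-\ell(u_t)-\langle\bar w,L\delta_t\rangle/\kappa$ satisfies
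$$\frac{N_t}{\sigma_t}=\sum_{j\ge0}\mu^{-j-1}\Big(\langle\bar d,(Y_{j+1}-Y_j)x^*\rangle+\langle\bar w,L(2Y_{j+1}-Y_j)\rangle\Big)+O(1).$$
On $G$ the right side is $O(1)$. Since $\langle\bar d,\Delta x^*\rangle=0$, on $G'$ it equals
$$K\langle\bar w,R\bar u\rangle(2-\mu^{-1})\sum_{j\ge1}\mu^{-j}\chi_j+O(1)\ge cK-C.$$
For large $K$ these two ranges are disjoint. Thus, depending on $N_t$, the event $E$ excludes $G$ or $G'$. We conclude as in Theorem 2. ∎

## 6 An Attracting Saddle

Let $n\ge3$ and $\alpha=1/(100\sqrt n)$. Write points as $y=(r,w)\in\mathbb R\times\mathbb R^{n-1}$, and let $r(y)$ denote the first coordinate. Define an open cone and a function by
$$\mathcal K=\{\|w\|_\infty<\alpha r\},\qquad F(y)=\begin{cases}F_1(y):=2\|w\|^2/\alpha^2-r^2/2,&y\in\mathcal K,\\[2pt] \|y\|^2/2,&y\notin\mathcal K.\end{cases}$$
On the boundary of $\mathcal K$ we have $F_1(y)\ge\frac32r^2\ge\|y\|^2$. Thus $F$ jumps upward on entering $\mathcal K$, although it is negative on the axis of $\mathcal K$. Also $F\le2n\|\cdot\|^2$ everywhere.

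Fix a unit vector $b$, and consider (P) with
$$A=I,\qquad h(x)=\langle b,x\rangle,\qquad P(y)=F(y)-\langle b,y\rangle+\iota_{[-1,1]^n}(y).\tag{12}$$
The covariance of $M$ may be any positive definite one. The complement of $\mathcal K$ is a finite union of closed half-spaces, so Assumption 1 holds.

The origin is a regular saddle of (12). Indeed, $z^*=b$, $H=0$, and $\psi=F$. Strictness is clear, and excitation follows from Remark 1. By homogeneity, $\langle g,y\rangle=2F(y)$ for all $g\in\partial F(y)$. A nonzero critical point of $F$ would therefore satisfy $F(y)=0$ and lie in $\mathcal K$. This is impossible, since $F_1$ is a nonsingular quadratic form.

**Theorem 3.** *There is $\beta_n$ with the following property. If $\beta\ge\beta_n$ and $\sum_ts_t^{n/2}<\infty$, then ISAD applied to (12) satisfies $\mathbb P(x_t\to0)>0$ for all $(x_0,z_0)$ in a nonempty open set.*

The proof rests on a deterministic lemma about a slowly varying force $v_t$. The iterates can cross the jump only when they are very close to the origin. When the force points into $\mathcal K$, it has already moved them too far from the origin. When it points elsewhere, it carries them out of $\mathcal K$ again.

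**Lemma 5.** *For every sufficiently small $\gamma>0$ there is $\eta>0$ with the following property. Suppose that, for $t\ge0$,*
$$y_{t+1}\in\operatorname{prox}_{\gamma F}(y_t+\gamma v_t),\qquad v_t\ne0,\qquad\|v_{t+1}-v_t\|\le\eta\|v_t\|.$$
*If $y_0\notin\mathcal K$, $\|y_0\|\le2\|v_0\|$, and $r(v_0)\le\|v_0\|/4$, then $\|y_t\|\le2\|v_t\|$ for all $t$.*

*Proof.* Put $N=\lceil4/\sqrt\gamma\rceil$ and $N'=\lceil10/\gamma\rceil$. Choose $\eta\le\gamma/4$ so small that $\|v_i-v_t\|\le\|v_t\|/100$ whenever $|i-t|\le N'$.

Let $p_t=y_t+\gamma v_t$. If $y_{t+1}\in\mathcal K$, then
$$y_{t+1}=p_t-\gamma\nabla F_1(y_{t+1}),\qquad\|y_{t+1}\|\le\frac{\|p_t\|}{1-\gamma},\qquad r(y_{t+1})=\frac{r(p_t)}{1-\gamma}>0.\tag{13}$$
If $y_{t+1}\notin\mathcal K$, then $(1+\gamma)y_{t+1}$ is a projection of $p_t$ onto $\mathcal K^c=\bigcup_{i,\pm}\{\pm w_i\ge\alpha r\}$. Hence
$$\|y_{t+1}\|\le\frac{\|p_t\|}{1+\gamma},\qquad(1+\gamma)r(y_{t+1})\ge r(p_t)-\alpha\operatorname{dist}(p_t,\mathcal K^c).\tag{14}$$
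Call $t$ an *entry* if $y_t\notin\mathcal K$ and $y_{t+1}\in\mathcal K$. Call an entry *harmless* if $r(v_t)\le\|v_t\|/2$.

*Step 1: every entry satisfies $\|y_{t+1}\|\le2\sqrt\gamma\|v_t\|$.* Suppose not. Then (13) gives $\|y_t-y_{t+1}\|=O(\sqrt\gamma)\|y_{t+1}\|$. The segment between these points meets the boundary of $\mathcal K$, so
$$F(y_{t+1})\ge(1-O(\sqrt\gamma))\|y_{t+1}\|^2,\qquad F(y_t)\le(\tfrac12+O(\sqrt\gamma))\|y_{t+1}\|^2.$$
The definition of the proximal point gives
$$F(y_{t+1})\le F(y_t)+\tfrac\gamma2\|v_t\|^2\le F(y_t)+\tfrac18\|y_{t+1}\|^2.$$
These inequalities are incompatible for small $\gamma$.

*Step 2: after a harmless entry, $\|y_i\|\le8\sqrt\gamma\|v_i\|$ for as long as $y_i$ stays in $\mathcal K$.* Let $t$ be the entry, and normalize $\|v_t\|=1$. While the iterates stay in $\mathcal K$ and $j\le N$, relation (13) gives
$$\|y_{t+1+j}\|\le(1-\gamma)^{-N}(2\sqrt\gamma+1.01N\gamma)\le7\sqrt\gamma.$$
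Suppose that they stay until $j=N$. Summing the first identity in (13) shows that $y_{t+1+N}/(N\gamma)\in\mathcal K$ lies within $\frac12+\frac1{100}+O(\sqrt\gamma)$ of $v_t$. However, $v_t$ makes an angle of at least $60^\circ$ with the axis of $\mathcal K$, and $\mathcal K\subset\{\|w\|\le r/100\}$. Hence $\operatorname{dist}(v_t,\mathcal K)\ge4/5$, a contradiction. The iterates therefore leave earlier, and the claim follows.

*Step 3: bounds up to the first entry that is not harmless.* Let $t$ be this entry, with $t=\infty$ if there is none. We have $\|y_i\|\le2\|v_i\|$ for all $i\le t$, by induction. Inside $\mathcal K$ this follows from Step 2. Outside $\mathcal K$ it follows from (14), since $(2+\gamma)/(1+\gamma)\le2(1-\eta)$.

We also claim that
$$(1+\gamma)r(y_{i+1})\ge r(y_i)+\gamma\big(r(v_i)-\|v_i\|/5\big)\qquad(i<t).\tag{15}$$
If $y_{i+1}\in\mathcal K$, this follows from (13). Otherwise we bound the distance in (14). If $y_i\notin\mathcal K$, the distance is at most $\gamma\|v_i\|$. If $y_i\in\mathcal K$, then $F(y_{i+1})\ge0$ and Step 2 give
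$$\operatorname{dist}(p_i,\mathcal K^c)\le\|y_{i+1}-p_i\|\le\sqrt{2\gamma F(p_i)}\le2\sqrt{n\gamma}\,\|p_i\|\le18\sqrt n\,\gamma\|v_i\|.$$
Since $18\alpha\sqrt n\le1/5$, this proves (15).

*Step 4: every entry is harmless.* Suppose that $t<\infty$, and normalize $\|v_t\|=1$. Then $r(v_i)>0.49$ and $\|v_i\|\le1.01$ whenever $t-N'\le i\le t$. The assumption on $v_0$ forces $t>N'$. For $t-N'\le i<t$, relation (15) gives
$$(1+\gamma)\big(r(y_{i+1})-\tfrac14\big)\ge r(y_i)-\tfrac14.$$
Therefore $r(y_t)\ge\frac14-3(1+\gamma)^{-N'}\ge\frac15$. But Step 1 and (13) give $\|y_t\|\le3\sqrt\gamma$, a contradiction. Hence $t=\infty$, and Step 3 proves the lemma. ∎

*Proof of Theorem 3.* Take $\beta$ large enough for Lemma 5, and let $\epsilon>0$ be small in terms of $\beta$ and $\eta$. All proximal points below will be small, so the box constraint in (12) does not affect them.

Put $m_t=\delta_t^Tb$ and $g_t=b-z_t$. By (2), $g_t=(I+\delta_t)^{-T}m_t$ for $t\ge1$. Moreover, $y_{t+1}\in\operatorname{prox}_{\gamma F}(y_t+\gamma v_t)$ for all $t\ge0$, where
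$$y_0:=\bar M^1x_0,\qquad v_0:=g_0,\qquad v_t:=2g_t-g_{t-1}+\beta(\delta_{t+1}-\delta_t)x_t\quad(t\ge1).$$

By Lemma 1 and the strong law of large numbers, there is $T$ such that, with positive probability,
$$\|\delta_t\|\le\epsilon/2\quad\text{and}\quad\|m_{t+1}-m_t\|\le\epsilon\|m_t\|\qquad\text{for all }t\ge T.$$
This event is invariant under $\delta\mapsto-\delta$. Hence there is $m^\circ$ with $r(m^\circ)<0$ such that the event keeps positive probability when $m_T$ is restricted to any neighborhood of $m^\circ$. The differences $\delta_t-\delta_T$, $t<T$, are independent of $\{\delta_t\}_{t\ge T}$, and they are arbitrarily small with positive probability. Therefore
$$\Omega=\Big\{\|m_1-m^\circ\|\le\tfrac\epsilon3\|m^\circ\|;\quad \|\delta_t\|\le\epsilon\ \text{ and }\ \|m_{t+1}-m_t\|\le\epsilon\|m_t\|\ \text{ for all }t\ge1\Big\}$$
has positive probability.

Start from any $(x_0,z_0)$ for which $x_0$ and $b-z_0$ lie at distance less than $\frac\epsilon3\|m^\circ\|$ from $m^\circ$. On $\Omega$, the initial conditions of Lemma 5 hold. With $m_0:=m_1$, we also have $\|g_t-m_t\|\le2\epsilon\|m_t\|$ for all $t\ge0$. We prove by induction that
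$$\|v_t-m_t\|\le(8+10\beta)\epsilon\|m_t\|.\tag{16}$$

This holds for $t=0$. Suppose that it holds up to time $t$. Then Lemma 5 applies to $v_0,\dots,v_t$, continued as a constant sequence, and gives $\|y_t\|\le2\|v_t\|$. Relations (13) and (14) give $\|y_{t+1}\|\le4\|m_{t+1}\|$, and (2) gives $\|x_{t+1}\|\le5\|m_{t+1}\|$. Substituting in the definition of $v_{t+1}$ proves (16) at time $t+1$.

Thus $\|x_t\|\le5\|m_t\|$ on $\Omega$, and $m_t\to0$ almost surely. ∎

**Remark 2 (On penalty adaptation).** The proof of Theorem 2 uses only large $t$. It therefore also gives probability zero to the event that $x_t\to x^*$ while an adaptive penalty settles at a given $\beta>\beta^*$. The doubling oracle of [1] has countably many possible values, so it is covered whenever it settles above $\beta^*$.

In (12), the empirical Lipschitz constants used by that oracle vanish, and $\bar M^t$ stays close to $I$ on $\Omega$. A large initial penalty is then never changed, so Theorem 3 also holds with the oracle.

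## 7 Conclusion

Whether ISAD avoids nonsmooth strict saddles depends on when its samples arrive. In dimension three and above, no power regime $\lceil t^a\rceil$, $a\ge1$, guarantees avoidance. Every tempered regime does so once it is rounded down to powers of two.

The results assume Gaussian samples, piecewise linear-quadratic $P$, and $\phi=0$. They do not cover degenerate saddles or saddles with $z^*=0$. The attracting example uses a discontinuous $P$, and we do not know whether a convex $P$ can produce the same failure.

## Appendix A: Sampling Mechanism Proofs

*Proof of Lemma 1.* The vector $m_{t+1}$ has density at most $C\theta_{t+1}^{n/2}$ and is independent of $m_{t+1}-m_t$. Conditioning on this increment gives, for every $\epsilon>0$,
$$\mathbb P\big(\|m_{t+1}-m_t\|>\epsilon\|m_{t+1}\|\big)\le C\epsilon^{-n}\theta_{t+1}^{n/2}\,\mathbb E\|m_{t+1}-m_t\|^n\le C\epsilon^{-n}\Big(\frac{s_t}{1-s_t}\Big)^{n/2}.$$
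The right side is summable, and the Borel–Cantelli lemma gives the claim. ∎

*Proof of Lemma 2.* Write $\delta_t=W(\tau_t)$ with $\tau_t=1/\theta_t$, so that $\sigma_t^2=\tau_t-\tau_{t+1}$. If $k<2$, append independent Brownian coordinates to $W$ and to $\mathcal PW$. This only shrinks the events. We may thus assume that $p:=k/2\ge1$. Put
$$\lambda_t=1\ \text{ if }p>1,\qquad\lambda_t=1/\log(3\theta_t)\ \text{ if }p=1.$$
Then $\sum_t\lambda_ts_t^p=\infty$. For $p>1$ this is the hypothesis. For $p=1$ it follows from $s_t\ge c\log(\theta_{t+1}/\theta_t)$, which gives
$$\lambda_ts_t\ge c\big(\log\log(3\theta_{t+1})-\log\log(3\theta_t)\big).$$

*The peaks carry a divergent sum.* For $j$ with $s_j>0$, let $t$ maximize $\Lambda^{-|t-j|}s_t$. By the triangle inequality $t$ is a peak, and $s_j\le\Lambda^{-|t-j|}s_t$. Temperedness gives $\lambda_j\le C(1+|t-j|)\lambda_t$. Summing over $j$ shows that $\sum_{t\text{ peak}}\lambda_ts_t^p=\infty$.

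*First moment.* The law of $\theta_t^{1/2}\delta_t$ is that of a fixed nondegenerate Gaussian $Z$. The first two conditions in $\mathcal C_t$ thus have joint probability between $cs_t^p$ and $Cs_t^p$. The third condition is independent of them, and its probability is at least $\prod_{i\ge1}\mathbb P(\|Z\|\le i)>0$. Hence
$$cs_t^p\le\mathbb P(\mathcal C_t)\le Cs_t^p.$$

*Second moment.* For peaks $t<u$, conditioning on $\delta_u$ gives
$$\mathbb P(\mathcal C_t\cap\mathcal C_u)\le C\min\Big\{s_t^p,\ s_u^p\Big(\frac{\sigma_t^2}{\tau_t-\tau_u}\Big)^p\Big\}.\tag{17}$$
If $\theta_u\ge2\theta_t$, this is at most $Cs_t^ps_u^p$.

Call the remaining pairs *close*, and put $D=\sigma_t^2+\dots+\sigma_u^2=(\tau_t-\tau_u)+\sigma_u^2$. Use the first bound in (17) when $\sigma_u^2\ge\tau_t-\tau_u$, and the second otherwise. Writing $\{t,u\}=\{i,j\}$ with $\sigma_j\le\sigma_i$, we obtain
$$\mathbb P(\mathcal C_i\cap\mathcal C_j)\le C\Big(\frac{\theta_i\sigma_i^2\sigma_j^2}D\Big)^p\le Cs_i^p\,\sigma_i^{2(p-1)}\frac{\sigma_j^2}{D^p}.$$
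Fix $i$, and let $j$ vary on one side of $i$. The intervals $(D-\sigma_j^2,D]$ are disjoint and lie in $[\sigma_i^2,2\tau_i]$. The sum of the last bound over these $j$ is therefore at most
$$Cs_i^p\,\sigma_i^{2(p-1)}\int_{\sigma_i^2}^{2\tau_i}x^{-p}\,dx\le Cs_i^p/\lambda_i.$$
For $p=1$ we used $\log(2/s_i)\le C/\lambda_i$, which follows from (1).

Let $X=\sum\lambda_t\mathbf 1_{\mathcal C_t}$, summed over the peaks in an interval $[T,T']$. Since $\lambda_t\le1$, and $\lambda_j\le C\lambda_i$ for close pairs, the bounds above give
$$\mathbb EX^2\le C(\mathbb EX)^2+C\,\mathbb EX.$$
For every $T$ we can choose $T'$ with $\mathbb EX\ge1$. Then $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge c$, so $\mathbb P(\mathcal C_t\text{ i.o.})\ge c$. Finally, $\mathcal C_t$ depends only on $W$ restricted to $[0,\tau_{\lceil t/2\rceil}]$. Blumenthal's zero–one law gives $\mathbb P(\mathcal C_t\text{ i.o.})=1$. ∎

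## Appendix B: Technical Results

*Proof of Lemma 3.* Suppose that $x_t\to x^*$ and $\delta_t\to0$. By (2), $z_t\to z^*$ and $y_t\to y^*$. Hence $\zeta_t$, $d_t:=y_t-y^*$, and $p_t:=u_t+a_t$ tend to zero.

*The proximal step.* By (2), $d_{t+1}$ minimizes
$$\Psi_t(d)=P(y^*+d)-P(y^*)+\langle z^*,d\rangle+\tfrac1{2\gamma}\|d-p_t\|^2.$$
Comparison with $d=0$ gives $\limsup_tP(y_t)\le P(y^*)$. For large $t$, any piece $i$ that attains $P(y_{t+1})$ is therefore active. Near the origin, $D_i-y^*$ coincides with $T_i$, and on this set
$$\Psi_t(d)\le\langle\nu_i,d\rangle+\tfrac12\langle d,\nabla^2f_i\,d\rangle+\tfrac1{2\gamma}\|d-p_t\|^2,$$
with equality at $d_{t+1}$.

Hoffman's bound [25] states that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. With stationarity, it gives $\langle\nu_i,d\rangle\ge c\operatorname{dist}(d,\Gamma_i)$ on $T_i$. The other two terms have Lipschitz constant $o(1)$ on the ball of radius $\|d_{t+1}\|$. If $d_{t+1}\notin\Gamma_i$, projecting it onto $\Gamma_i$ would thus decrease $\Psi_t$. Hence $d_{t+1}\in\Gamma_i$.

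Let $\widetilde\Psi_t=q+\frac1{2\gamma}\|\cdot-p_t\|^2$. We have shown that $\widetilde\Psi_t(d_{t+1})\le\Psi_t(d_{t+1})$. On the other hand, $\Psi_t\le\widetilde\Psi_t$ on a fixed neighborhood of the origin, which contains $S(p_t)$ for large $t$. It follows that $d_{t+1}\in S(p_t)$.

*The recursion.* Put $\xi_t=\bar M^tx_t-y^*$ and $v_t=\gamma H\xi_t-\gamma(z_t-z^*)$, so that $u_t=Q\xi_t+v_t$. The multiplier update reads
$$R(\xi_{t+1}-\xi_t)=d_{t+1}-\xi_t+v_{t+1}-v_t.$$
Multiplying by $Q$ and using $Q+R=2I$ gives (4).

*The remainders.* The map $(y,B)\mapsto B^{-T}\nabla h(B^{-1}y)$ is twice continuously differentiable near $(y^*,A)$. By (2) and Taylor's formula,
$$z_t=z^*+H\xi_t-\mathcal L\delta_t+O(\|\xi_t\|^2+\|\delta_t\|^2).$$
Thus $v_t=L\delta_t+O(\|\xi_t\|^2+\|\delta_t\|^2)$. Together with $Q\xi_t=u_t-v_t$ and $\xi_t\to0$, this gives $\|\xi_t\|\le C(\|\zeta_t\|+\|\delta_t\|)$ for large $t$. Since $x_t-x^*=(\bar M^t)^{-1}(\xi_t-\delta_tx^*)$, both bounds in (5) follow. ∎

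## References

1. D. Greenstein, N. Hallak. An augmented Lagrangian approach to composite problems with a random linear operator. arXiv:2305.01055.
2. G. Li, T. K. Pong. Global convergence of splitting methods for nonconvex composite optimization. *SIAM J. Optim.* 25 (2015).
3. J. Bolte, S. Sabach, M. Teboulle. Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence. *Math. Oper. Res.* 43 (2018).
4. R. Huang, J. Zhang, A. Alacaoglu. Stochastic smoothed primal-dual algorithms for nonconvex optimization with linear inequality constraints. arXiv:2504.07607.
5. F. Atenas, A. Jofré, P. Pérez-Aros, D. Torregrosa-Belén. A proximal subgradient method for nonconvex stochastic optimization under the Kurdyka–Łojasiewicz condition. arXiv:2608.05460.
6. M. Hong, M. Razaviyayn, J. Lee. Gradient primal-dual algorithm converges to second-order stationary solution for nonconvex distributed optimization over networks. *ICML* (2018).
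7. Y. Liu, W. Yin. An envelope for Davis–Yin splitting and strict saddle-point avoidance. *J. Optim. Theory Appl.* 181 (2019).
8. P. Patrinos, L. Stella, A. Bemporad. Douglas–Rachford splitting: complexity estimates and accelerated variants. *IEEE CDC* (2014).
9. A. Themelis, P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.* 30 (2020).
10. R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18 (1990).
11. O. Brandière, M. Duflo. Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. H. Poincaré Probab. Statist.* 32 (1996).
12. P. Mertikopoulos, N. Hallak, A. Kavis, V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. arXiv:2006.11144.
13. D. Davis, D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. *Found. Comput. Math.* 22 (2022).
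14. D. Davis, D. Drusvyatskiy, L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832.
15. P. Bianchi, W. Hachem, S. Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. *Math. Oper. Res.* 49 (2024).
16. J. Qiu, B. Ma, A. Milzarek, J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001.
17. Strict saddle avoidance and escape times in sparse optimization without strict complementarity. arXiv:2612.49702.
18. J. Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298.
19. S. Li, J. Hu. Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777.
20. G. Pólya. Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz. *Math. Ann.* 84 (1921).
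21. A. Dvoretzky, P. Erdős. Some problems on random walk in space. *Proc. Second Berkeley Symp.* (1951).
22. F. Spitzer. Some theorems concerning 2-dimensional Brownian motion. *Trans. Amer. Math. Soc.* 87 (1958).
23. S. Kochen, C. Stone. A note on the Borel–Cantelli lemma. *Illinois J. Math.* 8 (1964).
24. R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis.* Springer (1998).
25. A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49 (1952).
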